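# A Gauss–Markov theorem for coherent expectile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The expectile-based Value at Risk (EVaR) is subadditive, but its regression estimators need not be. This paper studies what happens when they are required to be. We work in the varying-coefficient expectile model, with exogenous risk factors and conditionally independent errors that have bounded densities and fourth moments. Consider any subadditive, positively homogeneous estimator whose bias at a given coefficient function is negligible relative to its rate, uniformly over such errors. We prove that at this function it is asymptotically a weighted sum of asymmetric least squares scores. The weights are non-negative, and depend on the error distribution only through the probabilities of exceeding the EVaR. In particular, they cannot respond to volatility. The underlying inequality is non-asymptotic, with a constant free of the sample size and the design. Conversely, we construct an exactly coherent estimator for any non-negative, balanced and non-degenerate weights. For regular designs, second-order smoothness and interior covariate values, the two results give the exact minimax constant within this class of estimators, and the exact cost of not knowing the volatility.

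**Key words:** asymmetric least squares, coherent risk estimator, expectile, Gauss–Markov theorem, minimax constant, subadditivity, value at risk, varying-coefficient model

## 1 Introduction

A risk measure is subadditive if it never charges more for a portfolio than for its parts. Quantile-based Value at Risk fails this requirement (Artzner et al., 1999). Upper expectiles of the loss satisfy it, and they are the only law-invariant coherent risk measures that can be elicited by a loss function (Bellini et al., 2014; Ziegel, 2016). Building on the asymmetric least squares (ALS) method of Newey and Powell (1987), Kuan et al. (2009) used them to define the EVaR. Xie et al. (2014) let the EVaR depend on risk factors through a varying-coefficient model, and proved asymptotic normality of a local linear ALS estimator.

Capital, however, is computed from an estimator, and the estimator need not inherit subadditivity. For instance, a linear ALS fit to data at $x=0$ and $x=1$, evaluated at $x=2$, is twice one sample expectile minus another. Aichele et al. (2025) proposed imposing the coherence axioms on the estimator itself, and represented coherent estimators as suprema of weighted averages; see also Kania (2026). These studies concern samples without covariates. In a regression, much of the attainable precision comes from weighting the observations, above all by their estimated volatility. Robinson (1987) did this for the mean, and Li et al. (2026) study such weighting for expected shortfall. Which of these gains are compatible with subadditivity, and which subadditive estimator is best?

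We answer both questions for positively homogeneous estimators that are asymptotically unbiased in a uniform sense. Theorem 1 shows that subadditivity forces such an estimator to be asymptotically linear in the ALS scores. Its weights are non-negative. They may depend on how often the losses exceed their EVaR, but on no other feature of the errors. No estimating equation, smoothness or symmetry is assumed. Theorem 2 provides a converse. Theorem 3 shows that, under the conditions stated there, the smallest worst-case mean squared error in this class is asymptotically

$$
\frac34\,15^{-1/5}L^{2/5}\{Tf_U(u_0)J\}^{-4/5},\qquad J=\inf_{b^\top x_0=1}E\big[(b^\top X)_+^{5/2}/\sigma^2\big].
$$

Here $T$ is the sample size, $L$ bounds the curvature, $f_U$ is the density of the effect modifier, and $\sigma^2$ is the normalized variance of the score. If several volatility profiles are possible, the best average risk is obtained by inserting their average variance. This remains so even when the data reveal the true profile with probability tending to one.

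The closest results known to us arose from Hansen's (2022) version of the Gauss–Markov theorem. Portnoy (2022) and Pötscher and Preinerstorfer (2024) showed that exact unbiasedness in mean regression forces linearity when the errors may have arbitrary dependence; see also Lei and Wooldridge (2022). Approximate unbiasedness under independent errors does not, as feasible weighted least squares shows. For the mean, adding subadditivity and homogeneity restores linearity by a simple argument: the estimator dominates a linear form, and the non-negative difference has expectation equal to the bias. For expectiles this argument fails, because the supporting linear form changes with the signs of all $T$ errors. Our main task is to show that its $t$-th coefficient essentially depends on the $t$-th sign alone. We do so by bounding a smoothed Hessian, in the spirit of second-order Poincaré inequalities (Chatterjee, 2009). Once linearity is available, the optimization of the weights follows ideas of Sacks and Ylvisaker (1978), Fan (1993) and Donoho (1994).

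Section 2 describes the model and the coherent estimator. Section 3 states the theorems, and Section 4 evaluates the bound in two examples. The Appendix contains the remaining assumptions and the proofs.

## 2 Model Specification and Estimation

### 2.1 Model Framework and Coherent Estimators

Let $Y_t$ be a loss, $X_t\in\mathbb R^p$ a vector of risk factors with first coordinate one, and $U_t$ a scalar effect modifier, $t=1,\dots,T$. Fix $\theta\in(1/2,1)$, and put

$$
\kappa=\frac{\theta}{1-\theta},\qquad \psi(z)=\kappa z_+-z_-=\max_{1\le g\le\kappa}gz,
$$

where $z_\pm=\max(\pm z,0)$. Let $\psi'(z)$ equal $\kappa$ for $z>0$ and $1$ otherwise. These functions act on vectors coordinatewise, $\circ$ is the coordinatewise product, and $|\cdot|$ is the Euclidean norm. Written for losses, the model of Xie et al. (2014) is

$$
Y_t=X_t^\top a(U_t)+e_t,\qquad E\psi(e_t)=0. \tag{2.1}
$$

The target is the EVaR $x_0^\top a(u_0)$, where $x_0$ also has first coordinate one.

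We condition throughout on the whole covariate path, and take the errors to be independent given this path. The risk factors may therefore be serially dependent, but may not include lags of $Y_t$. Let $\mathcal E(M)$ be the set of laws of $e=(e_1,\dots,e_T)$ whose coordinates are independent, have densities bounded by $M$, and satisfy $Ee_t^4\le M$ and $E\psi(e_t)=0$. For $P\in\mathcal E(M)$, write

$$
\tau_t=P(e_t>0),\qquad g_t^P=E\psi'(e_t)=1+(\kappa-1)\tau_t .
$$

Let $\mathcal E(M,\tau)$ be the subset with a given vector $\tau$ of tail probabilities. Multiplying the errors by positive volatilities leaves $\tau$ unchanged.

An estimator is a function $\hat\nu:\mathbb R^T\to\mathbb R$ of the loss vector, and may depend on the covariates in any way. It is *sublinear* if

$$
\hat\nu(y+\tilde y)\le\hat\nu(y)+\hat\nu(\tilde y),\qquad \hat\nu(cy)=c\hat\nu(y)\quad(c\ge0).
$$

It is *coherent* if, in addition, it is non-decreasing in each loss and $\hat\nu(y+c\mathbf 1)=\hat\nu(y)+c$. Every sublinear estimator is convex and Lipschitz.

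We call a sequence of estimators *centered at rate* $\delta_T$ if, for every $M$,

$$
\sup_{P\in\mathcal E(M)}|E_P\hat\nu(e)|=o(\delta_T),\qquad \sup_{P\in\mathcal E(M)}\operatorname{Var}_P\hat\nu(e)=O(\delta_T^2). \tag{2.2}
$$

This condition takes the place of unbiasedness in the classical theorem. It concerns only $a\equiv0$, so it does not exclude smoothing bias.

### 2.2 A Coherent Estimator and Its Computation

For a bandwidth $h$, let

$$
V_t=(U_t-u_0)/h,\qquad Z_t=(X_t^\top,V_tX_t^\top)^\top,\qquad z_0=(x_0^\top,0^\top)^\top .
$$

Take weights $w_t\ge0$ that are *balanced*, meaning $\sum w_tZ_t=z_0$, and for which $\sum w_tZ_tZ_t^\top$ is non-singular. Take also a working value $g^0\in[1,\kappa]^T$ for $g^P$. Put

$$
\ell_t(\beta)=(w_t/g_t^0)\exp(Z_t^\top\beta).
$$

For each $g\in[1,\kappa]^T$, the equation $\sum g_t\ell_t(\beta)Z_t=z_0$ has a unique solution $\beta(g)$, as shown in the Appendix. Write $\lambda_t(g)=\ell_t(\beta(g))$ and define

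$$
\hat\nu_w(Y)=\max_{g\in[1,\kappa]^T}\sum_{t=1}^T g_t\lambda_t(g)Y_t . \tag{2.3}
$$

This combines the dual representation of an expectile (Bellini et al., 2014) with exponential calibration (Deville and Särndal, 1992). Hall et al. (1999) used a related calibration to keep kernel weights non-negative.

By linear programming duality,

$$
\hat\nu_w(Y)=\max_\beta\ \inf_\gamma\Big\{z_0^\top\gamma+\sum_t\ell_t(\beta)\psi(Y_t-Z_t^\top\gamma)\Big\}.
$$

The inner problem is a linear program. The outer problem has $2p$ variables, but need not be concave.

## 3 Asymptotic Properties and Efficiency

### 3.1 Linearity

**Theorem 1** (*Linearity*). *For every $M$ there are constants $M'\ge M$ and $C$, depending only on $\theta$ and $M$, with the following property. Let $f:\mathbb R^T\to\mathbb R$ be convex and Lipschitz, let $\mathcal E(M,\tau)$ be non-empty, and let $0<\eta\le\delta$. Suppose that*

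$$
\operatorname{Var}_Pf(e)\le\delta^2,\qquad |E_Pf(e)-E_{\tilde P}f(e)|\le\eta\qquad\text{for all }P,\tilde P\in\mathcal E(M',\tau).
$$

*Then there is a single non-random vector $\lambda\ge0$, with $|\lambda|\le C\delta$, such that*

$$
\sup_{P\in\mathcal E(M,\tau)}E_P\big|f(e)-E_Pf(e)-\lambda^\top\psi(e)\big|\le C\delta^{4/5}\eta^{1/5}. \tag{3.1}
$$

The theorem applies to $f(e)=\hat\nu(\mu+e)$ for any sublinear estimator and any vector $\mu$ of true expectiles. Taking $\mu=0$ gives the following.

**Corollary 1.** *Let $\hat\nu$ be sublinear and centered at rate $\delta_T$, and fix $M$. There are vectors $\lambda_T(\tau)\ge0$, of norm $O(\delta_T)$ uniformly in $\tau$, such that*

$$
\sup_\tau\sup_{P\in\mathcal E(M,\tau)}E_P\big|\hat\nu(e)-\lambda_T(\tau)^\top\psi(e)\big|=o(\delta_T).
$$

**Theorem 2** (*Converse*). *The estimator (2.3) is coherent. Suppose that $|Z_t|\le M$ whenever $w_t>0$, and that $\sum w_tZ_tZ_t^\top$ has smallest eigenvalue at least $1/M$. Put $\delta=|w|$. If $Y_t=Z_t^\top\gamma+r_t+e_t$, where $e\sim P\in\mathcal E(M)$ and the constants $r_t$ satisfy $|r_t|\le M\delta$ whenever $w_t>0$, then*

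$$
\Big\|\hat\nu_w(Y)-z_0^\top\gamma-\sum_t\lambda_t(g^P)\{\psi(e_t)+g_t^Pr_t\}\Big\|_{L^2}\le C\delta^{9/8}, \tag{3.2}
$$

*with $C$ depending only on $\theta$, $M$ and $p$. If $g^P=g^0$, then $\lambda_t(g^P)=w_t/g_t^P$.*

In particular, $\hat\nu_w$ is centered at rate $|w|$ when $|w|\to0$, whether or not the working value $g^0$ is correct.

**Remark 1.** Let $e_t=s_t\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. and satisfy our error conditions, and the volatilities $s_t$ lie in a fixed compact subset of $(0,\infty)$. Corollary 1 gives the same weights for every volatility path. By conditioning, it also covers random paths independent of $\varepsilon$.

**Remark 2.** The condition on the bias cannot be dropped. The larger of two half-sample expectiles is coherent and root-$T$ consistent, but its limit is the maximum of two independent normal variables. We do not claim that the exponent $1/5$ in (3.1) is sharp.

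### 3.2 The Efficiency Bound

Let $\mathcal X$ be a bounded set of vectors with first coordinate one that contains every $X_t$. For $L>0$, let $\mathcal A(L)$ consist of the functions $a$ for which some $a_1\in\mathbb R^p$ satisfies

$$
\big|x^\top\{a(u)-a(u_0)-a_1(u-u_0)\}\big|\le L(u-u_0)^2/2\qquad\text{for all }u\text{ and all }x\in\mathcal X.
$$

This is the varying-coefficient analogue of the class used by Fan (1993). Define

$$
R_T(\hat\nu,P)=\sup_{a\in\mathcal A(L)}E_P\{\hat\nu(Y)-x_0^\top a(u_0)\}^2 .
$$

Consider a fixed number of error laws $P_1,\dots,P_m\in\mathcal E(M,\tau)$ with common tail probabilities, and hence a common $g=g^{P_j}$. Give them fixed probabilities $\alpha_1,\dots,\alpha_m$, and put

$$
\sigma_t^2=\sum_{j=1}^m\alpha_jE_{P_j}\psi^2(e_t)/g_t^2 . \tag{3.3}
$$

Conditions (A.1)–(A.3) in the Appendix require distinct $U_t$, error densities that are regular under shifts, and a local limit for the design. In that limit $U_t$ has density $f_U(u_0)$, and $(X_t,\sigma_t)$ is distributed as a pair $(X,\sigma)$. Condition (A.4) requires continuously distributed risk factors and an interior point $x_0$. Let

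$$
J=\inf_{b^\top x_0=1}E\big[(b^\top X)_+^{5/2}/\sigma^2\big],\qquad R^*=\tfrac34\,15^{-1/5}L^{2/5}\{f_U(u_0)J\}^{-4/5}, \tag{3.4}
$$

with $R^*=\infty$ if $J=0$.

**Theorem 3** (*Exact minimax constant*). *Under (A.1)–(A.3), every sequence of sublinear estimators that is centered at rate $T^{-2/5}$ satisfies*

$$
\liminf_{T\to\infty}T^{4/5}\sum_{j=1}^m\alpha_jR_T(\hat\nu,P_j)\ge R^* .
$$

*If (A.4) also holds, there is a sequence of coherent estimators (2.3), centered at this rate, whose normalized risk converges to $R^*$.*

**Remark 3.** With $h=T^{-1/5}$, the optimal weights are asymptotically proportional to

$$
\sigma_t^{-2}(b^\top X_t-LV_t^2/2)_+,
$$

where $b$ is a multiple of the minimizer in (3.4). This is an Epanechnikov kernel whose width varies with the risk factors. Observations with $b^\top X_t\le0$ are discarded. The construction uses $\sigma_t$ and $\tau_t$ as inputs. If they are misspecified, Theorem 2 still gives coherence and the rate $T^{-2/5}$.

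**Remark 4.** For $p=m=1$ and constant $\sigma$, (3.4) is Fan's (1993) constant for linear smoothers, with $\sigma^2$ in place of the error variance. In mean regression, nonlinear estimators can improve on linear minimax risks (Sacks and Strawderman, 1982). In Theorem 3, linearity is a conclusion rather than an assumption.

## 4 Examples

**Example 1** (*Unknown volatility*). Suppose the dates fall into two observed regimes, each containing half of the local design and having the same limiting distribution of $X$. Assume (A.1)–(A.4). Let $e_t=s_t\varepsilon_t$ with i.i.d. $\varepsilon_t$, where $s_t^2=1$ in one regime and $s_t^2=S>1$ in the other. It is not known which regime is the volatile one.

If this were known, $J$ would be proportional to $(1+1/S)/2$. Giving the two possibilities equal weight in (3.3) replaces this factor by $2/(1+S)$. Hence, under at least one possibility, every centered sublinear estimator asymptotically loses a factor of at least

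$$
\{(1+S)^2/(4S)\}^{4/5}. \tag{4.1}
$$

The optimal coherent estimator that ignores the regimes loses exactly this factor under both. The factor is about $2.26$ when volatility triples, and is unbounded in $S$.

Centering alone does not cause this loss. Take a band $D<|V_t|<2D$ outside the supports of the two known-regime optimal weight vectors. In this band, regress $Y_t$ on $Z_t$ by least squares within each regime, and choose between the two estimators by comparing the residual variances. The choice is correct with probability tending to one, uniformly over $\mathcal A(L)$, and is independent of both estimators. The selected estimator is therefore centered and attains the known-regime risk under both possibilities. It is positively homogeneous, so by Theorem 3 it cannot be subadditive for large $T$.

**Example 2** (*Stress scenarios*). Let the errors be i.i.d., let $X=(1,W^\top)^\top$ with $W$ uniform on $[-1,1]^{p-1}$, and let $x_0=(1,x^\top)^\top$.

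For $p=2$ and $3/7\le x<1$, the first-order condition in (3.4) is solved by the affine function of $W$ that vanishes at $1-7(1-x)/2$. This gives

$$
\sigma^2J=\tfrac12(7/5)^{5/2}(1-x).
$$

Thus $R^*$ grows like $(1-x)^{-4/5}$ as the scenario approaches the edge of the data.

For general $p$, take $b^\top X=1+\frac65x^\top(W-x)$. The inequalities $z_+\le e^{z-1}$ and $\sinh(z)/z\le e^{z^2/6}$ give $\sigma^2J\le e^{-3|x|^2/2}$. Hence $R^*$ is at least $e^{6|x|^2/5}$ times its value for $p=1$. A typical scenario has $|x|^2\approx(p-1)/3$, so the constant grows exponentially with the number of risk factors. By comparison, the asymptotic variance of local linear ALS at a given bandwidth is multiplied only by $1+3|x|^2$.

## Appendix: Assumptions and proofs

**Assumptions** (used only for Theorem 3):

(A.1) The $U_t$ are distinct, and all $X_t$ lie in the fixed bounded set $\mathcal X$.

(A.2) Under each $P_j$, the density $p_t$ of $e_t$ is positive and satisfies $\int p_t(y-r)^2/p_t(y)\,dy\le1+Mr^2$ for $|r|\le1/M$.

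(A.3) Let $h=T^{-1/5}$. There are a number $f_U(u_0)>0$ and a random pair $(X,\sigma)$ such that

$$
\frac1{Th}\sum_t\Psi(V_t,X_t,\sigma_t)\to f_U(u_0)\int E\Psi(v,X,\sigma)\,dv
$$

for every continuous $\Psi$ that vanishes for large $|v|$.

(A.4) If $p>1$, the non-constant part of $X$ has a density, and the corresponding part of $x_0$ is interior to the convex hull of its support.

Condition (A.2) holds for normal, logistic and Student errors with scales bounded away from zero and infinity. Condition (A.3) is a local law of large numbers.

### Preliminaries

Until the end of the proof of Theorem 1, $c$ and $C$ denote positive constants depending only on $\theta$ and $M$. We use two standard facts.

First, let $\zeta_t$ be independent and centered, with variances at least $c$ and fourth moments at most $C$. Comparing second and fourth moments by Hölder's inequality gives

$$
c|d|\le E|d^\top\zeta|\le C|d|\qquad(d\in\mathbb R^T). \tag{1}
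$$

Second, if $y$ is standard Gaussian and $W$ is a Lipschitz map between Euclidean spaces, then

$$
E|W(y)-EW(y)|\le2E\|\nabla W(y)\|_F, \tag{2}
$$

where $\|\cdot\|_F$ is the Frobenius norm. This follows from the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2).

For $P\in\mathcal E(M)$, put $m_t=E(e_t)_+$, so that $E(e_t)_-=\kappa m_t$. The density and moment bounds give $c\le m_t\le C$, and Cauchy–Schwarz then gives $c\le\tau_t\le1-c$. Given its sign, $e_t$ therefore has density at most $C$, variance at least $c$ and fourth moment at most $C$.

In proving Theorem 1, we may convolve $f$ with a Gaussian density so narrow that $f$ changes by at most $\eta$ uniformly. After replacing $(\eta,\delta)$ by $(3\eta,3\delta)$, we may thus assume that $f$ is smooth, with bounded derivatives of every positive order. Write $f_t$ and $f_{st}$ for its partial derivatives, and put

$$
\varrho=\delta^{4/5}\eta^{1/5},\qquad \epsilon=\tfrac12(\eta/\delta)^{2/5}.
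$$

Then

$$
\eta+\delta\epsilon^{1/2}+\eta\epsilon^{-2}+(\delta\eta)^{1/2}\epsilon^{-3/4}\le C\varrho. \tag{3}
$$

All auxiliary error laws below have densities and fourth moments bounded in terms of $\theta$ and $M$. We take $M'$ large enough to cover them.

We first prove the expansion at one well-chosen law.

**Lemma A.1.** *Under the conditions of Theorem 1, there is $M_1=M_1(\theta,M)\ge M$ with the following property. For each $P\in\mathcal E(M,\tau)$ there are a law $P^*\in\mathcal E(M_1,\tau)$ with the same $m_t$, and a vector $\lambda\ge0$ with $|\lambda|\le C\delta$, such that*

$$
E_{P^*}|f(e)-E_{P^*}f(e)-\lambda^\top\psi(e)|\le C\varrho .
$$

**Proof of Lemma A.1.**

*Step 1: A law under which $f$ has little curvature away from zero.* Let $G$ be standard Gaussian in $\mathbb R^T$, let $\phi$ be the standard normal density, and define $z_t$ by $\Pr(G_t>z_t)=\tau_t$. Then $|z_t|\le C$. Choose smooth functions $q_t$ with

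$$
q_t(z_t)=0,\quad c\le q_t'\le C,\quad |q_t''|\le C,\quad Eq_t(G_t)_+=m_t,\quad Eq_t(G_t)_-=\kappa m_t. \tag{4}
$$

For example, let $q_t'$ be a small constant plus non-negative multiples of two smooth bumps, one on each side of $z_t$. The last two equations determine the multiples.

Put

$$
\omega_t(z)=\frac{(z-z_t)^2}{1+(z-z_t)^2},\qquad \xi_t(z)=z\omega_t(z)-\omega_t'(z).
$$

The function $\xi_t$ vanishes at $z_t$ and has bounded first and second derivatives. Since $\xi_t\phi=-(\omega_t\phi)'$, it integrates to zero against $\phi$ on each side of $z_t$. Thus $q_t+u\xi_t$ satisfies (4), with adjusted constants, for $0\le u\le c$.

Let $e_t=(q_t+u\xi_t)(G_t)$. Gaussian integration by parts gives

$$
\frac d{du}Ef(e)=\sum_tE\big[f_{tt}(e)\,(q_t+u\xi_t)'(G_t)\,\omega_t(G_t)\big].
$$

The mean $Ef(e)$ varies by at most $\eta$ along this path. By the mean value theorem, for some $u$,

$$
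\sum_tE[f_{tt}(e)\omega_t(G_t)]\le C\eta. \tag{5}
$$

Fix this $u$, rename $q_t+u\xi_t$ as $q_t$, and let $P^*$ be the law of $e$. In the rest of this proof, derivatives of $f$ are evaluated at $e$.

*Step 2: A bound on the gradient.* Let $\zeta$ be a vector of independent symmetric signs, independent of $e$. Both vectors $e\pm\frac12\zeta\circ e$ have laws in $\mathcal E(M',\tau)$. By convexity,

$$
\tfrac12\Big|\sum_t\zeta_te_tf_t\Big|\le\max_\pm\{f(e\pm\tfrac12\zeta\circ e)-f(e)\}.
$$

Each difference on the right has $L^2$ norm at most $2\delta+\eta$. Hence $\sum_tE[e_t^2f_t^2]\le C\delta^2$.

Let $\chi_t^\pm$ be the indicator of $\{1\le\pm(G_t-z_t)\le2\}$ divided by its probability. Let $E_t$ denote integration over $G_t$ alone, and define

$$
k_t^\pm=E_t[\chi_t^\pm f_t],\qquad \bar k_t^\pm=Ek_t^\pm .
$$

The variables $k_t^\pm$ do not involve $G_t$. Since $f_t$ is non-decreasing in $G_t$, we have $k_t^-\le k_t^+$, and $k_t^-\le f_t\le k_t^+$ when $|G_t-z_t|\le1$. When $|G_t-z_t|\ge1$, we have $|e_t|\ge c$. Jensen's inequality now gives

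$$
E|k^+|^2+E|k^-|^2+E|\nabla f|^2\le C\delta^2. \tag{6}
$$

*Step 3: In each coordinate, $f$ has approximately two slopes.* Define

$$
D_t=f_t-k_t^+1\{G_t>z_t\}-k_t^-1\{G_t\le z_t\},\qquad \tilde D_t=(1+|G_t|)|D_t| .
$$

We claim that

$$
E|\tilde D|\le C\varrho. \tag{7}
$$

On $\{|G_t-z_t|\le\epsilon\}$ we have $|D_t|\le k_t^+-k_t^-$, and this bound is independent of $G_t$. By (6), these parts of the coordinates contribute at most $C\delta\epsilon^{1/2}$ to $E|\tilde D|$.

Next consider $\{G_t>z_t+\epsilon\}$. Fix the other coordinates, and write $F(z)$ for $f_t$ as a function of $G_t=z$. Then $F'=f_{tt}q_t'\ge0$. Since $k_t^+$ is an average of $F$ over $[z_t+1,z_t+2]$,

$$
|D_t|\le\int_{z_t+\epsilon}^\infty F'(z)\,1\{z\le\max(G_t,z_t+2)\}\,dz .
$$

For $z\ge z_t$,

$$
E_t\big[(1+|G_t|)1\{z\le\max(G_t,z_t+2)\}\big]\le C\phi(z).
$$

Also $\omega_t\ge\epsilon^2/2$ on the range of integration. Therefore

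$$
E[\tilde D_t1\{G_t>z_t+\epsilon\}]\le C\epsilon^{-2}E[f_{tt}\omega_t(G_t)].
$$

The event $\{G_t<z_t-\epsilon\}$ is treated in the same way. Sum over $t$, use (5), and bound the Euclidean norm by the sum of the coordinates. With (3), this proves (7).

*Step 4: After smoothing, the two slopes are nearly non-random.* Take independent standard Gaussian vectors $y,\tilde y,y^*$ and independent Bernoulli$(\epsilon)$ variables $I_t$. Realize $G$ as

$$
G_t=I_ty_t^*+(1-I_t)\big(\sqrt{1-\epsilon}\,y_t+\sqrt\epsilon\,\tilde y_t\big).
$$

Then $G$ is standard Gaussian and independent of $I$. Fix one of the signs $\pm$, and put

$$
A_t=I_t\chi_t^\pm/\epsilon,\qquad B_t=\frac{\partial e_t}{\partial y_t}=\sqrt{1-\epsilon}\,(1-I_t)q_t'(G_t),
$$

$$
W_t^\pm(y)=E[k_t^\pm\mid y]=E[A_tf_t\mid y].
$$

The last equality holds because, on $\{I_t=1\}$, $G_t$ is a fresh Gaussian variable. For the same reason $A_s$ does not depend on $y$, so

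$$
\partial W_s^\pm/\partial y_t=E[A_sf_{st}B_t\mid y]\qquad\text{for all }s,t.
$$

Let $H$ be the matrix with entries $H_{st}=E[B_sf_{st}B_t\mid y]$. The Hessian of $f$ is positive semidefinite, so Cauchy–Schwarz gives, for every unit vector $d$,

$$
\Big(\sum_tE[A_sf_{st}B_t\mid y]\,d_t\Big)^2\le E[A_s^2f_{ss}\mid y]\;d^\top Hd .
$$

Maximizing over $d$ and summing over $s$,

$$
\|\nabla W^\pm\|_F^2\le\|H\|_{\rm op}\sum_sE[A_s^2f_{ss}\mid y]. \tag{8}
$$

Since $(\chi_s^\pm)^2\le C\omega_s(G_s)$, the last sum has expectation at most $C\eta/\epsilon$ by (5).

To bound $H$, compute the derivative of $E[B_sf_s\mid y]$ in $y_t$ in two ways: directly, and by integration by parts in $\tilde y_t$. This gives

$$
H_{st}+1\{s=t\}(1-\epsilon)E[(1-I_s)q_s''(G_s)f_s\mid y]=\sqrt{\frac{1-\epsilon}{\epsilon}}\;E[B_sf_s\tilde y_t\mid y].
$$

The $\tilde y_t$ are orthonormal given $y$. Bessel's inequality, applied for each $s$, yields

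$$
\|H\|_F\le C\epsilon^{-1/2}E[|\nabla f|^2\mid y]^{1/2}.
$$

Thus $E\|H\|_{\rm op}\le C\delta\epsilon^{-1/2}$ by (6). Combining (2), (8), Cauchy–Schwarz and (3),

$$
E|W^\pm-\bar k^\pm|\le C(\delta\eta)^{1/2}\epsilon^{-3/4}\le C\varrho. \tag{9}
$$

*Step 5: The function $f$ is nearly additive.* Consider the Lipschitz function

$$
N(G)=f(e)-\sum_t\{\bar k_t^+(e_t)_+-\bar k_t^-(e_t)_-\},
$$

and its smoothed version $(\mathcal KN)(y)=E[N(G)\mid y]$. The pairs $(I_t,G_t)$ are independent given $y$, and $k_t^\pm$ does not involve $G_t$. Hence

$$
\frac{\partial\mathcal KN}{\partial y_t}=E[B_tD_t\mid y]+\sum_\pm E\big[B_t1\{\pm(G_t-z_t)>0\}\mid y\big]\,(W_t^\pm-\bar k_t^\pm).
$$

As $|B_t|\le C$, (7) and (9) give $E|\nabla\mathcal KN|\le C\varrho$. By (2), $E|\mathcal KN-EN|\le C\varrho$.

The operator $\mathcal K$ is diagonal in the Hermite basis. At the multi-index $n$ its eigenvalue is

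$$
\prod_{t:\,n_t\ge1}(1-\epsilon)^{1+n_t/2},
$$

which lies in $[0,1]$ and is at least $1-2\epsilon\sum_t n_t$. By Parseval's identity and (6),

$$
E\{N(G)-(\mathcal KN)(G)\}^2\le2\epsilon E|\nabla N|^2\le C\epsilon\delta^2 .
$$

Consequently,

$$
E|N-EN|\le C\varrho. \tag{10}
$$

*Step 6: The ratio of the slopes is nearly $\kappa$.* For any fixed $d\in\{-\frac12,\frac12\}^T$, the law of $e+d\circ e$ belongs to $\mathcal E(M',\tau)$. Convexity gives $\sum d_tE[e_tf_t]\le\eta$, and so $\sum|E[e_tf_t]|\le2\eta$. On the other hand,

$$
E[e_tf_t]=m_t(\bar k_t^+-\kappa\bar k_t^-)+E[e_tD_t].
$$

Since $|e_tD_t|\le C\tilde D_t$, (7) implies $|\bar k^+-\kappa\bar k^-|\le C\varrho$. Set

$$
\lambda=\frac{\bar k^+-\bar k^-}{\kappa-1}\ge0,\qquad d^*=\frac{\kappa\bar k^--\bar k^+}{\kappa-1}.
$$

Then $|\lambda|\le C\delta$, $|d^*|\le C\varrho$, and $N=f(e)-\lambda^\top\psi(e)-d^{*\top}e$. The last term has standard deviation at most $C\varrho$, so the lemma follows from (10). $\square$

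**Proof of Theorem 1.** We show that a single random affine function approximates $f$ under all laws with tail probabilities $\tau$.

Let the $\iota_t$ be independent, equal to $1-\tau_t$ with probability $\tau_t$ and to $-\kappa\tau_t$ otherwise. Let $e_t^0=\iota_t\upsilon_t$, where the $\upsilon_t$ are independent of each other and of $\iota$, and uniform on $[1,2]$. The law of $e^0$ belongs to $\mathcal E(M',\tau)$.

Given any law in $\mathcal E(M_1,\tau)$, construct $e$ with this law by drawing each $e_t$ independently from its conditional distribution given the sign of $\iota_t$. Then $\bar e=E[e\mid e^0]$ has coordinates

$$
\bar e_t=\iota_tm_t/\{\tau_t(1-\tau_t)\}.
$$

For a small constant $c_0>0$, the vector $e^0+c_0(e^0-\bar e)$ has the same signs as $e^0$, and its law belongs to $\mathcal E(M',\tau)$. With $v=\nabla f(e^0)$, convexity therefore gives $E[v^\top(e^0-\bar e)]\le\eta/c_0$.

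Put $v_0=f(e^0)-v^\top e^0$. The difference $f(e)-v_0-v^\top e$ is non-negative, so

$$
E|f(e)-v_0-v^\top e|=Ef(e)-Ef(e^0)+E[v^\top(e^0-\bar e)]\le C\eta. \tag{11}
$$

Now fix $P\in\mathcal E(M,\tau)$, and take $P^*$ and $\lambda=\lambda^P$ from Lemma A.1. Construct $e\sim P$ and $e^*\sim P^*$ as above. They have the same conditional mean $\bar e$. They also have the signs of $e^0$, so $\psi(e)=\psi'(e^0)\circ e$, and likewise for $e^*$. Put

$$
\Delta=v-\lambda^P\circ\psi'(e^0).
$$

Lemma A.1 and (11) give $E|v_0-Ef(e^*)+\Delta^\top e^*|\le C\varrho$. Taking the conditional expectation given $e^0$, and then subtracting it, yields

$$
E|v_0-Ef(e^*)+\Delta^\top\bar e|\le C\varrho,\qquad E|\Delta^\top(e^*-\bar e)|\le C\varrho .
$$

Applying (1) conditionally on $e^0$, we obtain first $E|\Delta|\le C\varrho$, and then $E|\Delta^\top(e-\bar e)|\le C\varrho$. Each of the three terms in

$$
f(e)-Ef(e^*)-(\lambda^P)^\top\psi(e)=\{f(e)-v_0-v^\top e\}+\{v_0-Ef(e^*)+\Delta^\top\bar e\}+\Delta^\top(e-\bar e)
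$$

thus has $L^1$ norm at most $C\varrho$. Since $|Ef(e)-Ef(e^*)|\le\eta$, the bound (3.1) holds at $P$ with the vector $\lambda^P$.

Finally, $v$ and $e^0$ do not depend on $P$, and $\psi'\ge1$. The bound on $E|\Delta|$ therefore implies $|\lambda^P-\lambda^{\tilde P}|\le C\varrho$ for all $P,\tilde P\in\mathcal E(M,\tau)$. By (1), any one of these vectors serves for all $P$. $\square$

**Proof of Theorem 2.** Constants may now depend on $p$, and sums run over $\{t:w_t>0\}$. The equation for $\beta(g)$ is the first-order condition for minimizing

$$
\Phi_g(\beta)=\sum_tw_t\{(g_t/g_t^0)e^{Z_t^\top\beta}-Z_t^\top\beta\}.
$$

This function is strictly convex. Balance gives $\sum w_t=1$, so $\Phi_g(0)\le\kappa$ and

$$
\Phi_g(\beta)\ge\sum_t w_t|Z_t^\top\beta|-C .
$$

A unique minimizer therefore exists, and $\beta(g^0)=0$. The coefficients $g_t\lambda_t(g)$ are non-negative and balanced, so they sum to one. It follows that $\hat\nu_w$ is coherent, and that adding $Z_t^\top\gamma$ to each $Y_t$ adds $z_0^\top\gamma$ to it. We may thus take $\gamma=0$.

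Under the stated bounds, $\sum w_t|Z_t^\top\beta|\ge|\beta|/M^2$. All $\beta(g)$ then lie in a fixed ball $\mathcal B$, on which $cw_t\le\ell_t\le Cw_t$ and $\nabla^2\Phi_g\ge cI$. Hence

$$
|\beta(g)-\beta(\tilde g)|\le C\Big|\sum_t(g_t-\tilde g_t)\lambda_t(\tilde g)Z_t\Big|. \tag{12}
$$

Put $S(\beta)=\sum\ell_t(\beta)\psi(Y_t)$ and $\Gamma=\sup_{\mathcal B}(|S|+|\nabla S|)$. For each multi-index $n$, the sum $\sum(w_t/g_t^0)Z_t^n\psi(Y_t)$ has $L^4$ norm at most $CM^{n_1+\dots+n_{2p}}\delta$. This follows from independence, $E\psi(e_t)=0$ and $|\psi(Y_t)-\psi(e_t)|\le C\delta$. Expanding the exponential in its power series gives $\|\Gamma\|_{L^4}\le C\delta$.

Let $s=\psi'(Y)$. The objective in (2.3) equals

$$
S(\beta(g))-\sum_t\lambda_t(g)|g_t-s_t||Y_t| .
$$

Comparing a maximizer $\hat g$ with $s$ gives

$$
S(\beta(s))\le\hat\nu_w(Y)\le S(\beta(\hat g)),\qquad \sum_tw_t|\hat g_t-s_t||Y_t|\le C\Gamma .
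$$

By (12),

$$
|\beta(\hat g)-\beta(s)|\le C\Gamma\delta^{-1/2}+C\sum_tw_t1\{|Y_t|\le\delta^{1/2}\},
$$

and the right side has expectation at most $C\delta^{1/2}$. The $s_t$ are independent and $|Es_t-g_t^P|\le C\delta$, so (12) also gives $E|\beta(s)-\beta(g^P)|\le C\delta$. Both distances are bounded, and so have $L^4$ norms at most $C\delta^{1/8}$. Hölder's inequality yields

$$
\|\hat\nu_w(Y)-S(\beta(g^P))\|_{L^2}\le C\delta^{9/8}.
$$

Finally, the variables

$$
\psi(e_t+r_t)-\psi(e_t)-g_t^Pr_t \tag{13}
$$

are independent and bounded by $C|r_t|$. Their means are $O(r_t^2)$ because the densities are bounded. Their sum with weights $\lambda_t(g^P)$ has $L^2$ norm at most $C\delta^2$, which proves (3.2). $\square$

**Proof of Theorem 3.** Let $h=T^{-1/5}$ and $\delta=h^2$, so that $Th\delta^2=1$. The $\sigma_t$ are bounded away from zero and infinity. Put $k_b(v,x)=(b^\top x-Lv^2/2)_+$, and write $\langle\Psi\rangle$ for the limit in (A.3). Integration over $v$ gives

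$$
Q(b):=\langle k_b^2/\sigma^2\rangle=\frac{16\sqrt2}{15}\,\frac{f_U(u_0)}{\sqrt L}\,E\big[(b^\top X)_+^{5/2}/\sigma^2\big].
$$

Along a ray on which $Q>0$, the ratio $(b^\top x_0)^2/\{1+Q(b)\}$ is largest when $Q(b)=4$. Substitution shows that

$$
R^*=\sup_{b^\top x_0>0}\frac{(b^\top x_0)^2}{1+Q(b)}, \tag{14}
$$

including when $J=0$.

*Lower bound.* Fix $b$ with $b^\top x_0>0$, and set

$$
r_t=\delta\,\operatorname{sign}(b^\top X_t)\,(|b^\top X_t|-LV_t^2/2)_+ .
$$

Start from the constant coefficient function $\delta b$, and add $r_t-\delta b^\top X_t$ to its intercept at $U_t$. This change has size at most $L(U_t-u_0)^2/2$. By (A.1), we obtain $a\in\mathcal A(L)$ with $a(u_0)=\delta b$ and $Y=r+e$. By (A.3),

$$
|r|=O(1),\qquad \max_t|r_t|=O(\delta),\qquad Q_T:=\sum_t(r_t)_+^2/\sigma_t^2\to Q(b).
$$

Corollary 1 provides a single $\lambda\ge0$, with $|\lambda|=O(\delta)$, such that $\hat\nu(e)-\lambda^\top\psi(e)=o_p(\delta)$ under every $P_j$. By (A.2), the likelihood ratio of $r+e$ relative to $e$ has second moment at most $\exp(M|r|^2)=O(1)$. Cauchy–Schwarz then gives

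$$
\hat\nu(r+e)-\lambda^\top\psi(r+e)=o_p(\delta).
$$

The sum of the variables (13) with weights $\lambda_t$ has $L^2$ norm $O(\delta^2)$, since $\sum\lambda_tr_t^2\le|\lambda||r|\max_t|r_t|$. With $w=\lambda\circ g$ and $B=\delta b^\top x_0-w^\top r$, we obtain

$$
\hat\nu(Y)-x_0^\top a(u_0)=\lambda^\top\psi(e)-B+o_p(\delta).
$$

After division by $\delta$, the main term has a bounded fourth moment. Truncating the squared error, and then letting the truncation level increase, gives

$$
\sum_j\alpha_jR_T(\hat\nu,P_j)\ge\Sigma^2+B^2-o(\delta^2),\qquad \Sigma^2=\sum_tw_t^2\sigma_t^2 .
$$

Because $w\ge0$, we have $w^\top r\le\sum w_t(r_t)_+\le\Sigma\sqrt{Q_T}$. Thus

$$
\delta b^\top x_0\le B+\Sigma\sqrt{Q_T}\le(B^2+\Sigma^2)^{1/2}(1+Q_T)^{1/2}.
$$

The lower bound follows from (14).

*Attainment.* By (A.4), $\Pr(b^\top X>0)>0$ for every $b\ne0$ with $b^\top x_0\ge0$. Compactness of the unit sphere gives $Q(b)\ge c|b|^{5/2}$ on this half-space. Hence $J$ is positive and attained.

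Rescale a minimizer $b$ so that $Q(b)=4$, and put $A=b^\top x_0$. Then $R^*=A^2/5$. The gradient $\nabla Q(b)=2\langle k_bX/\sigma^2\rangle$ is proportional to $x_0$, and Euler's identity gives $b^\top\nabla Q(b)=10$. The kernel $K=Ak_b/(5\sigma^2)$ therefore satisfies

$$
\langle KX\rangle=x_0,\qquad \langle KvX\rangle=0,\qquad \langle K^2\sigma^2\rangle=\frac{4A^2}{25},
$$

$$
\langle KLv^2/2\rangle=\langle K(b^\top X-k_b)\rangle=\frac A5 .
$$

Let $\tilde w_t=K(V_t,X_t,\sigma_t)/(Th)$. The $Z_t$ are bounded on the support of $\tilde w$. By (A.3) and (A.4), $\sum\tilde w_tZ_t\to z_0$, and $\sum\tilde w_tZ_tZ_t^\top$ has a positive definite limit. Set

$$
w_t=\tilde w_t\Big\{1+Z_t^\top\Big(\sum_s\tilde w_sZ_sZ_s^\top\Big)^{-1}\Big(z_0-\sum_s\tilde w_sZ_s\Big)\Big\}.
$$

These weights are exactly balanced, and equal $\tilde w_t\{1+o(1)\}$ uniformly in $t$. For large $T$ they are non-negative and satisfy the conditions of Theorem 2, with $|w|$ of exact order $\delta$.

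Take $g^0=g$. By Theorem 2, $\hat\nu_w$ is coherent and centered at rate $\delta$. Every $a\in\mathcal A(L)$ gives $Y_t=Z_t^\top\gamma+r_t+e_t$, with $z_0^\top\gamma=x_0^\top a(u_0)$ and $|r_t|\le\delta LV_t^2/2$. Hence (3.2) yields

$$
\sum_j\alpha_jR_T(\hat\nu_w,P_j)\le\sum_tw_t^2\sigma_t^2+\delta^2\Big(\sum_tw_tLV_t^2/2\Big)^2+o(\delta^2)=\delta^2\Big\{\frac{4A^2}{25}+\frac{A^2}{25}+o(1)\Big\}.
$$

The right side is $\delta^2\{R^*+o(1)\}$, which matches the lower bound. $\square$
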